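# Local Convergence of Warm-Started Multiplier Methods in Banach Spaces under Quadratic Growth and a Scaling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Börgens, Kanzow, and Steck proved that the safeguarded augmented Lagrangian method converges strongly under the second-order sufficient condition (SOSC), provided that each subproblem is minimized almost globally on a ball around the unknown solution. We replace this requirement by descent from the previous iterate, in short steps, to an approximately stationary point. For a large initial penalty parameter and a correspondingly close starting point, every such run converges with error $O(\rho_k^{-1/2})$ and bounded multipliers, whatever bounded multiplier estimates are used. SOSC is weakened to quadratic growth of an exact penalty function. We also assume a scaling condition on the linearized problem, or an alternative hypothesis based on compactness. The scaling condition holds for all finite-dimensional nonlinear, second-order cone, and semidefinite programs, and we show that the theorem is false under SOSC alone. For polyhedral problems with a closed-range property and Lipschitz second derivatives, the penalty parameter may be raised from $\rho$ to a small multiple of $\rho^{4/3}$. This exponent is sharp for the inner solvers considered.

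**Keywords.** Augmented Lagrangian method, Banach space, warm start, stationary point, quadratic growth, degenerate constraints.

**AMS subject classifications.** 49M, 65K, 90C.

## 1 Introduction

This paper studies the local behavior of the safeguarded augmented Lagrangian method (ALM) [1, 7] for the problem

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad G(x)\in K. \tag{P}$$

Here $X$ is a real Banach space, $H$ is a real Hilbert space, $f:X\to\mathbb R$, $G:X\to H$, and the sets $C\subseteq X$ and $K\subseteq H$ are closed and convex.

Our starting point is the main result of Börgens, Kanzow, and Steck [7, Thm. 7.2, Cor. 7.3]. If SOSC holds in a KKT point $(\bar x,\bar\lambda)$, and if the iterates are approximate *global* minimizers of the subproblems on a small ball around $\bar x$, then they converge strongly to $\bar x$. Neither a constraint qualification nor a good estimate of $\bar\lambda$ is needed. However, the ball is unknown, and the subproblems may have many local minimizers in it. The theorem shows that suitable iterates exist, but not that a local solver finds them.

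Other local theories obtain linear rates from additional dual information. Fernández and Solodov [13], Izmailov, Kurennoy, and Solodov [15], and Hang and Sarabi [14] start near a second-order sufficient or noncritical multiplier, and select subproblem solutions close to the current primal-dual iterate. The rates of Kanzow and Steck [17] and of De Marchi and Mehlitz [9] concern unique multipliers. Rockafellar [19] assumes strong variational sufficiency. For stationary subproblem solutions, Kanzow and Krüger [16], building on work of Andreani and coauthors, bound the multipliers along convergent subsequences under a constraint qualification of error bound type.

We improve the theorem of [7] as follows.

1. With the iterates chosen as in [7], SOSC can be weakened to quadratic growth of an exact penalty function, and the sharp error bound $O(\rho^{-1/2})$ holds up to the subproblem tolerance (Theorem 4.5). This step is elementary.
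2. Our main result removes the global minimization (Theorem 6.2). The inner solver need only descend from the previous iterate, with steps of small length, to an $O(\rho_k^{-1/2})$-stationary point, with tolerances tending to zero. If $\rho_0$ is large and $\|x^0-\bar x\|=O(1/\rho_0)$, then *every* such run converges to $\bar x$ and has bounded multipliers. Besides the growth condition, we need the structural Assumption 5.3. It is automatic in finite dimensions when $C$ and $K$ are semialgebraic, however degenerate $G$ may be.
3. The scaling condition in Assumption 5.3 is necessary, in the sense of Theorem 7.1, in finite dimensions and for equality constraints in Hilbert spaces.
4. For polyhedral problems with a closed-range property and Lipschitz second derivatives, the penalty update may be superlinear, with the sharp exponent $4/3$ (Theorems 6.3 and 7.3).

We know of no earlier result like the second one, even for nonlinear programming. It covers solutions that are not local minimizers of any augmented Lagrangian.

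The proof uses an asymptotic weak duality inequality, which has the following precursors. Anitescu [2] showed that quadratic growth and the Mangasarian–Fromovitz condition isolate a stationary point of a nonlinear program, and he treated degenerate problems through exact penalization in [3]. Drusvyatskiy and Ioffe [11] and Chieu et al. [8] derived stability of critical points from quadratic growth, for semialgebraic functions and for a class of twice epi-differentiable functions, respectively. The use of tameness and of second-order homogeneity comes from this line of work. To keep a descent method in a sublevel set, we use the idea of the capture theorem [5]. The main new step is a gap between the levels at which subproblems can have stationary points. A warm start cannot cross this gap when the penalty parameter increases.

### Discussion of the Problem Setting

Problem (P) is the problem $(P_H)$ of [7], and our smoothness assumptions are those of its main theorem. *Throughout, $\bar x$ is feasible, and $f,G$ are continuously differentiable near $\bar x$ and twice Fréchet differentiable in $\bar x$.* We do not treat the variant [7, Prop. 7.4], whose multiplier may lie outside $H$.

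Sections 2 and 3 provide the tools and the algorithm. Section 4 treats approximate minimizers, and Section 5 proves the duality inequality. The main results are in Section 6, and their sharpness is the subject of Section 7. Applications and final remarks follow in Sections 8 and 9.

### Notation

We write $\bar f:=f(\bar x)$, $\bar y:=G(\bar x)$, $g:=f'(\bar x)$, and $A:=G'(\bar x)$. Closed balls are denoted by $B_r(\cdot)$, and $C_r:=C\cap B_r(\bar x)$. The symbols $d_K$ and $P_K$ stand for distance and projection, and $\mathcal R,\mathcal T,\mathcal N$ for the radial, tangent, and normal cones of convex analysis. Scalar products are written $(\cdot,\cdot)$. A prime on a function denotes differentiation in $x$.

## 2 Preliminaries

Let $\mathcal L(x,\lambda):=f(x)+(\lambda,G(x))$. A pair $(x,\lambda)$ with $x$ feasible is a *KKT point*, and $\lambda$ is a *multiplier* in $x$, if $-\mathcal L'(x,\lambda)\in\mathcal N_C(x)$ and $\lambda\in\mathcal N_K(G(x))$. The *critical cone* is

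$$\mathcal C:=\{d\in\mathcal T_C(\bar x): Ad\in\mathcal T_K(\bar y),\ gd\le0\}.$$

**Definition 2.1** (SOSC, [7, Def. 6.1]). SOSC holds in a KKT point $(\bar x,\bar\lambda)$ if there are $\eta,c_0>0$ such that $\mathcal L''(\bar x,\bar\lambda)(d,d)\ge c_0\|d\|^2$ for all $d\in\mathcal T_C(\bar x)$ with $gd\le\eta\|d\|$ and $\operatorname{dist}(Ad,\mathcal T_K(\bar y))\le\eta\|d\|$.

By Taylor's theorem, there is a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$ such that, for $F\in\{f,G\}$, small $t$, and $\|h\|\le t$,

$$\begin{aligned}\|F(\bar x+h)-F(\bar x)-F'(\bar x)h-\tfrac12F''(\bar x)(h,h)\|&\le\omega(t)t^2,\\ \|F'(\bar x+h)-F'(\bar x)-F''(\bar x)(h,\cdot)\|&\le\omega(t)t.\end{aligned}\tag{2.1}$$

If $f''$ and $G''$ exist and are Lipschitz near $\bar x$, we may take $\omega(t)=O(t)$.

A point $x\in C$ is called *$\varepsilon$-stationary* for a function $\varphi$ if

$$\varphi'(x)(x'-x)\ge-\varepsilon\|x'-x\|\quad\text{for all }x'\in C.$$

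By the convex sum rule, this is equivalent to $\operatorname{dist}(-\varphi'(x),\mathcal N_C(x))\le\varepsilon$. We use three known results.

**Proposition 2.2** (Ekeland [12]). *Let $\varphi$ be continuous and bounded below on $C_r$, let $x_0\in C_r$, and let $\varepsilon>0$. Then there is $x\in C_r$ with $\varphi(x)\le\varphi(x_0)$ and $\varphi(x')\ge\varphi(x)-\varepsilon\|x'-x\|$ for all $x'\in C_r$.*

If $\|x-\bar x\|<r$ and $\varphi$ is differentiable in $x$, this point is $\varepsilon$-stationary, because $C$ is convex.

**Proposition 2.3** (Hoffman's lemma, [6, Thm. 2.200]). *Let $A_0$ be a bounded linear operator from $X$ into a Banach space, with closed range. Let $a_1,\dots,a_n\in X^*$ and $Z:=\{d:A_0d=0,\ a_id\le0\ \forall i\}$. Then there is $N>0$ with $\operatorname{dist}(d,Z)\le N(\|A_0d\|+\sum_i\max\{a_id,0\})$ for all $d\in X$.*

"Definable" refers to a fixed o-minimal structure over the real field. Semialgebraic sets are always definable.

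**Proposition 2.4** (Monotonicity theorem, [10, Ch. 3]). *A definable function $(0,1)\to\mathbb R$ is monotone on some interval $(0,t_0)$. In particular, it has a limit in $[-\infty,\infty]$ at zero.*

## 3 The Multiplier-Penalty Method with Warm Starts

The augmented Lagrangian of (P) is

$$\mathcal L_\rho(x,w):=f(x)+\frac\rho2d_K^2\Big(G(x)+\frac w\rho\Big)-\frac{\|w\|^2}{2\rho}.$$

With each triple $(x,w,\rho)$ we associate

$$y:=P_K(G(x)+w/\rho),\qquad u:=G(x)-y,\qquad\lambda:=w+\rho u.\tag{3.1}$$

Then $\lambda\in\mathcal N_K(y)$ and $\mathcal L_\rho'(x,w)=\mathcal L'(x,\lambda)$. Since $d_K$ is nonexpansive,

$$\mathcal L_\rho(x,w)=f(x)+(w,u)+\frac\rho2\|u\|^2\le f(x)+\|w\|\,d_K(G(x))+\frac\rho2d_K^2(G(x)).\tag{3.2}$$

The following is Algorithm 3.3 of [7] without its termination test.

**Algorithm 3.1** (Safeguarded ALM). Choose $x^0\in C$, $\rho_0>0$, a nonempty bounded set $B\subseteq H$, $\gamma>1$, and $\tau\in(0,1)$. For $k=0,1,\dots$:

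- **Step 1.** Pick $w^k\in B$ and find an approximate solution $x^{k+1}$ of $\min_{x\in C}\mathcal L_{\rho_k}(x,w^k)$.
- **Step 2.** Obtain $y^{k+1},u^{k+1},\lambda^{k+1}$ from $(x^{k+1},w^k,\rho_k)$ by (3.1), and put $V_{k+1}:=\|u^{k+1}\|$.
- **Step 3.** If $k=0$ or $V_{k+1}\le\tau V_k$, put $\rho_{k+1}:=\rho_k$. Otherwise put $\rho_{k+1}:=\gamma\rho_k$.

We write $b:=\sup_{w\in B}\|w\|$. Our requirement on Step 1 makes no reference to $\bar x$.

**Assumption 3.2** (Warm-started descent). There are $a,\Delta>0$ and tolerances $\varepsilon_k\to0$ with $0<\varepsilon_k\le a\rho_k^{-1/2}$ such that, for every $k$:

(i) $x^{k+1}$ is $\varepsilon_k$-stationary for $\mathcal L_{\rho_k}(\cdot,w^k)$;

(ii) there are finitely many points $x^k=v^0,v^1,\dots,v^m=x^{k+1}$ in $C$ with $\|v^{j}-v^{j-1}\|\le\Delta$ and $\mathcal L_{\rho_k}(v^j,w^k)\le\mathcal L_{\rho_k}(x^k,w^k)$ for $j=1,\dots,m$.

Condition (ii) holds for every descent method that is started in $x^k$, stays in $C$, and takes steps of length at most $\Delta$. A continuous descent path satisfies it for every $\Delta$.

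## 4 Quadratic Growth and Approximate Minimizers

We use SOSC only through the following consequence.

**Definition 4.1** (Penalized quadratic growth). *Penalized quadratic growth (PQG)* holds in $\bar x$ if there are $\kappa,c,r>0$ with

$$f(x)+\kappa\,d_K(G(x))\ge\bar f+c\|x-\bar x\|^2\quad\text{for all }x\in C_r.$$

We always take $r$ so small that $f$ and $G$ are continuously differentiable and Lipschitz on a neighborhood of $B_r(\bar x)$.

**Proposition 4.2.** *SOSC implies PQG.*

*Proof.* Choose $r\le1$ such that, for $\|h\|\le r$, the first-order remainders of $f$ and $G$ are at most $\eta\|h\|/2$, and the second-order remainder of $\mathcal L(\cdot,\bar\lambda)$ is at most $c_0\|h\|^2/4$. Let $L$ be a Lipschitz constant of $f$ on $B_r(\bar x)$, and let $\kappa:=\max\{\|\bar\lambda\|,1+2L/\eta\}$. Take $x=\bar x+h\in C_r$.

If $gh>\eta\|h\|$, then $f(x)-\bar f\ge\eta\|h\|/2$. If $\operatorname{dist}(Ah,\mathcal T_K(\bar y))>\eta\|h\|$, then $d_K(G(x))\ge\eta\|h\|/2$, and so $f(x)-\bar f+\kappa d_K(G(x))\ge\eta\|h\|/2$. Otherwise SOSC applies to $h$. Together with $\mathcal L'(\bar x,\bar\lambda)h\ge0$ and $\bar\lambda\in\mathcal N_K(\bar y)$, it gives

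$$\frac{c_0}4\|h\|^2\le f(x)-\bar f+(\bar\lambda,G(x)-\bar y)\le f(x)-\bar f+\|\bar\lambda\|\,d_K(G(x)).$$

Hence PQG holds with $c=\min\{\eta/2,c_0/4\}$. □

The converse fails, as the next example shows. A related example appears in [2].

**Example 4.3.** Let $C=X=H=\mathbb R^2$, $K=\{0\}$, $f(x)=-\|x\|^2$, and $G(x)=(x_1^2-x_2^2,\,2x_1x_2)$. Since $\|G(x)\|=\|x\|^2$, PQG holds in $\bar x=0$. The Hessians of $\mathcal L(\cdot,w)$ and $\mathcal L_\rho(\cdot,w)$ in $0$ have trace $-4$ for all $w$ and $\rho$. Thus SOSC fails, and $\bar x$ is not a local minimizer of any augmented Lagrangian.

For the rest of this section, assume PQG. We measure the error of $(x,y)\in C_r\times K$ by

$$E(x,y):=\|x-\bar x\|^2+|f(x)-\bar f|+\|G(x)-y\|.$$

Let $u=G(x)-y$ and $q:=f(x)-\bar f+\kappa\|u\|$. Then $q\ge c\|x-\bar x\|^2$ and $|f(x)-\bar f|\le q+\kappa\|u\|$. Hence $E\le(1+1/c)q+(1+\kappa)\|u\|$. With

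$$c_1:=\frac c{1+c}<1,\qquad\beta:=2\kappa+1+b,$$

it follows that

$$f(x)-\bar f+(w,u)\ge c_1E(x,y)-\beta\|u\|\quad\text{for all }w\in B.\tag{4.1}$$

For $y,u$ as in (3.1), we conclude from (3.2) that

$$\mathcal L_\rho(x,w)-\bar f\ \ge\ c_1E-\beta\|u\|+\frac\rho2\|u\|^2\ \ge\ c_1E+\frac\rho4\|u\|^2-\frac{\beta^2}\rho.\tag{4.2}$$

In particular, $\mathcal L_\rho(\cdot,w)$ is bounded below on $C_r$. We denote its sublevel sets by

$$S_\rho(w,T):=\{x\in C_r:\mathcal L_\rho(x,w)\le\bar f+T/\rho\}.$$

**Lemma 4.4.** *Under PQG there is $M_0$, depending only on $c,\kappa,b$, such that*

$$E(x,y)\le M_0T/\rho\quad\text{and}\quad\|\lambda\|\le M_0T^{1/2}$$

*for all $\rho>0$, $w\in B$, $T\ge1$, and $x\in S_\rho(w,T)$.*

*Proof.* By (4.2), $c_1\rho E+\rho^2\|u\|^2/4\le(1+\beta^2)T$. Moreover, $\|\lambda\|\le b+\rho\|u\|$. □

The same inequality gives a quantitative form of the theorem of [7]. Estimates of this kind are familiar for pure penalty methods; see, e.g., [4].

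**Theorem 4.5** (Approximate minimizers). *Let PQG hold, and let $\rho>0$, $w\in B$, $\varepsilon\ge0$. Every $\varepsilon$-minimizer $x$ of $\mathcal L_\rho(\cdot,w)$ on $C_r$ satisfies*

$$c_1E(x,y)\le\min\{\beta\|u\|,\ \beta^2/\rho\}+\varepsilon,\qquad\|\lambda\|\le b+2(\beta^2+\rho\varepsilon)^{1/2}.$$

*If $\varepsilon>0$ and $\beta^2/\rho+\varepsilon<c_1r^2$, one of these points is $\varepsilon^{1/2}$-stationary. If Algorithm 3.1 selects $\varepsilon_k$-minimizers on $C_r$ with $\varepsilon_k\to0$, then $x^k\to\bar x$.*

*Proof.* By (3.2), $\mathcal L_\rho(x,w)\le\mathcal L_\rho(\bar x,w)+\varepsilon\le\bar f+\varepsilon$, so the estimates follow from (4.2). If $\beta^2/\rho+\varepsilon<c_1r^2$, all $\varepsilon$-minimizers lie in the interior of $B_r(\bar x)$. Proposition 2.2, started in one of them, gives the stationary point. Finally, Step 3 ensures that $\rho_k\to\infty$ or $V_k\to0$. In both cases the first estimate yields $x^k\to\bar x$. □

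## 5 A Duality Inequality for Approximate KKT Points

The preceding proof compares the subproblem values in $x$ and $\bar x$. For a stationary point, we need a substitute for this comparison. For $t>0$, let

$$D_t:=\{(d,z,\sigma)\in X\times H\times\mathbb R:\ \bar x+td\in C,\ \ \bar y+tAd-t^2z\in K,\ \ gd\le t\sigma\}.$$

These sets are closed and convex, contain $0$, and involve only first-order data. With $\theta\circ(d,z,\sigma):=(\theta d,\theta^2z,\theta^2\sigma)$, we have

$$\theta\circ D_t=D_{t/\theta}\quad\text{for all }\theta>0.\tag{5.1}$$

**Definition 5.1** (Scaling condition). The *scaling condition* holds in $\bar x$ if $\operatorname{dist}(\theta\circ p_n,D_{t_n})\to0$ for every $\theta\in(0,1)$, every positive null sequence $\{t_n\}$, and every bounded sequence of points $p_n\in D_{t_n}$.

We call (P) *polyhedral with closed range* if

- $C$ is an intersection of finitely many closed half-spaces (possibly $C=X$),
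- $H=H_0\times\mathbb R^m$ and $K=\{0\}\times K_1$ with a convex polyhedron $K_1$, and
- the $H_0$-component $A_0$ of $A$ has closed range.

**Proposition 5.2.** *The scaling condition holds if*

(a) *$X$ and $H$ are finite-dimensional and $C,K$ are definable, or*

(b) *(P) is polyhedral with closed range.*

*Proof.* (a) We use Euclidean norms. By passing to subsequences, it suffices to treat the case $p_n\to p$. The function $\varphi(t):=\operatorname{dist}(\theta\circ p,D_t)$ is definable, so it has a limit at zero. By (5.1), $\varphi(t_n/\theta)\le\|\theta\circ p-\theta\circ p_n\|\to0$. The limit is therefore zero. Hence $\varphi(t_n)\to0$, which proves the claim.

(b) The cone $\mathcal C$ is described by $A_0d=0$ and finitely many inequalities. If $p=(d,z,\sigma)\in D_t$, then $d\in\mathcal T_C(\bar x)$, $Ad-tz\in\mathcal T_K(\bar y)$, and $gd\le t\sigma$. Proposition 2.3 yields $\hat d\in\mathcal C$ with

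$$\|d-\hat d\|\le N_1t(\|z\|+|\sigma|),\tag{5.2}$$

where $N_1$ is independent of $t$ and $p$. Near $\bar x$ and $\bar y$, the sets $C$ and $K$ coincide with $\bar x+\mathcal T_C(\bar x)$ and $\bar y+\mathcal T_K(\bar y)$. Thus $(\hat d,0,0)\in D_t$ if $p$ stays in a bounded set and $t$ is small. Since $D_t$ is convex and contains $0$, it contains $\theta^2p+(\theta-\theta^2)(\hat d,0,0)$. This point lies within $\|d-\hat d\|=O(t)$ of $\theta\circ p$. □

Part (a) does not require $f$ or $G$ to be definable. In infinite dimensions, we also allow an alternative to scaling.

**Assumption 5.3** (Structure). One of the following holds.

(A) The scaling condition is satisfied in $\bar x$.

(B) $X$ is reflexive, $d\mapsto f''(\bar x)(d,d)$ is weakly sequentially lower semicontinuous, and $d\mapsto G''(\bar x)(d,d)$ maps weakly convergent sequences to strongly convergent ones. In addition, either

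- (B1) the set $\mathcal C_{\rm rad}:=\{v\in\mathcal R_C(\bar x):Av\in\mathcal R_K(\bar y),\ gv\le0\}$ is dense in $\mathcal C$, or
- (B2) $\mathcal L''(\bar x,\lambda)(d,d)\ge0$ for all multipliers $\lambda$ in $\bar x$ and all $d\in\mathcal C$.

Condition (B1) is a form of extended polyhedricity [6]. Condition (B2) follows from SOSC if the multiplier is unique.

We call $(x,y,\lambda,\varepsilon)$ an *approximate KKT tuple* if $x\in C$, $y\in K$, $\lambda\in\mathcal N_K(y)$, and $x$ is $\varepsilon$-stationary for $\mathcal L(\cdot,\lambda)$. This implies

$$\mathcal L'(x,\lambda)(x'-x)-(\lambda,y'-y)\ge-\varepsilon\|x'-x\|\quad\text{for all }(x',y')\in C\times K.\tag{5.3}$$

The *size* and the *dual value* of the tuple are

$$t:=\big(E(x,y)+\varepsilon^2\big)^{1/2},\qquad\ell:=f(x)-\bar f+(\lambda,G(x)-y).$$

If the sizes of a sequence of tuples tend to zero and $\lambda_n\rightharpoonup\lambda$, we can pass to the limit in (5.3). Hence $\lambda$ is then a multiplier in $\bar x$.

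**Lemma 5.4.** *Consider an approximate KKT tuple of sufficiently small size $t>0$. Define $p=(d,z,\sigma)$ by*

$$d:=\frac{x-\bar x}t,\qquad z:=\frac{\bar y+tAd-y}{t^2},\qquad\sigma:=\frac{gd}t.$$

*Let $Q:=\mathcal L''(\bar x,\lambda)$, $e:=(1+\|\lambda\|)\omega(t)$, and $\Phi(d',z',\sigma'):=\sigma'+(\lambda,z')+\frac12Q(d',d')$. Then $p\in D_t$, $\|d\|\le1$, and $\|z\|+|\sigma|$ is bounded by a constant independent of the tuple. Moreover,*

$$|\ell/t^2-\Phi(p)|\le e,\tag{5.4}$$

*and every $p'=(d',z',\sigma')\in D_t$ satisfies*

$$\Phi(p)\le\Phi(p')-\tfrac12Q(d-d',d-d')+(\varepsilon/t+e)\|d-d'\|.\tag{5.5}$$

*Proof.* The relations $p\in D_t$ and $\|d\|\le1$ hold by construction. By (2.1),

$$\Big|\frac{f(x)-\bar f}{t^2}-\sigma-\tfrac12f''(\bar x)(d,d)\Big|\le\omega(t),\qquad\Big\|\frac{G(x)-y}{t^2}-z-\tfrac12G''(\bar x)(d,d)\Big\|\le\omega(t).$$

Both fractions have norm at most one. This bounds $z$ and $\sigma$ and proves (5.4).

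Now insert $x'=\bar x+td'$ and $y'=\bar y+tAd'-t^2z'$ into (5.3), and expand $\mathcal L'(x,\lambda)$ by (2.1). The terms $t(\lambda,A(d'-d))$ cancel, and $g(d'-d)\le t(\sigma'-\sigma)$. After division by $t^2$, we obtain

$$\sigma+(\lambda,z)\le\sigma'+(\lambda,z')+Q(d,d'-d)+(\varepsilon/t+e)\|d-d'\|.$$

Adding $\frac12Q(d,d)$ to both sides gives (5.5). □

For a convex program and $\varepsilon=0$, weak duality says that $\ell\le0$. Near $\bar x$, this remains approximately true without convexity.

**Theorem 5.5** (Asymptotic weak duality).

(a) *Let Assumption 5.3 hold, and let $R,\delta>0$. Then there is $t_0>0$ such that every approximate KKT tuple with $\|\lambda\|\le R$ and $t\le t_0$ satisfies*

$$\ell\le2\varepsilon t+\delta t^2.\tag{5.6}$$

(b) *Let (P) be polyhedral with closed range, and let $f'',G''$ be Lipschitz near $\bar x$. Then there are $N_2,t_0>0$ such that every approximate KKT tuple with $t\le t_0$ satisfies $\ell\le2\varepsilon t+N_2(1+\|\lambda\|)t^3$.*

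*Proof.* If $t=0$, then $\ell=0$. We may therefore assume $t>0$.

(a) Suppose that the claim is false. By (5.4), there are tuples with $t_n\to0$ and $\|\lambda_n\|\le R$ such that

$$\Phi_n(p_n)-2\varepsilon_n/t_n\ge\delta/2\quad\text{for all }n.\tag{5.7}$$

Here $p_n$ and $Q_n$ are bounded, $\varepsilon_n/t_n\le1$, and $e_n\to0$.

*Case (A).* Fix $\theta\in(0,1)$ and choose $p_n'\in D_{t_n}$ with $\|p_n'-\theta\circ p_n\|\to0$. Since $\Phi_n(\theta\circ p_n)=\theta^2\Phi_n(p_n)$, inequality (5.5) gives

$$(1-\theta^2)\Phi_n(p_n)\le\tfrac12(1-\theta)^2\|Q_n\|+(1-\theta)\varepsilon_n/t_n+o(1).$$

Hence $\Phi_n(p_n)\le\frac12(1-\theta)\|Q_n\|+\varepsilon_n/t_n+o(1)$. For $\theta$ close to one, this contradicts (5.7).

*Case (B).* Along a subsequence, $d_n\rightharpoonup d$ and $\lambda_n\rightharpoonup\lambda$. Then $\|d\|\le1$, and $\lambda$ is a multiplier in $\bar x$. From $d_n\in\mathcal T_C(\bar x)$, $Ad_n-t_nz_n\in\mathcal T_K(\bar y)$, and $gd_n\to0$, we get $d\in\mathcal C$.

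Let $Q:=\mathcal L''(\bar x,\lambda)$, and take $v\in\mathcal C_{\rm rad}$ with $\|v\|\le1$. Then $(v,0,0)\in D_{t_n}$ for large $n$. We have $Q_n(v,v)\to Q(v,v)$, and the continuity assumptions in (B) imply $\liminf Q_n(d_n-v,d_n-v)\ge Q(d-v,d-v)$. Thus (5.5) and (5.7) yield

$$\delta\le Q(v,v)-Q(d-v,d-v).$$

Under (B1), let $v\to d/2$. Under (B2), take $v=0$. Either way we obtain $\delta\le0$, a contradiction.

(b) By (5.2) and Lemma 5.4, there is $\hat d\in\mathcal C$ with $\|d-\hat d\|=O(t)$, uniformly in the tuple. For small $t$, we have $p':=(\hat d/2,0,0)\in D_t$ and $\|d-\hat d/2\|\le1$. Now (5.4) and (5.5) give

$$\ell/t^2\le\tfrac12Q(d,\hat d-d)+\varepsilon/t+2e.$$

The claim follows because $\|Q\|=O(1+\|\lambda\|)$ and $\omega(t)=O(t)$. □

## 6 Strong Convergence of the Warm-Started Algorithm

Lemma 4.4 bounds the error on $S_\rho(w,T)$ by a multiple of $T/\rho$. For stationary points in this set, the factor $T$ disappears once $\rho$ is large.

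**Lemma 6.1** (Gap lemma). *Let PQG and Assumption 5.3 hold, and let $a>0$. There is $M$, depending only on $c,\kappa,b,a$, with the following properties.*

(a) *For every $T\ge1$ there is $\bar\rho$ such that, whenever $\rho\ge\bar\rho$, $w\in B$, and $0\le\varepsilon\le a\rho^{-1/2}$, each $\varepsilon$-stationary point $x\in S_\rho(w,T)$ of $\mathcal L_\rho(\cdot,w)$ satisfies*

$$E(x,y)\le M\min\{1/\rho,\ \|u\|+\varepsilon^2\}.\tag{6.1}$$

(b) *Under the hypotheses of Theorem 5.5(b), there are $\nu,\bar\rho>0$ such that the same holds with $T=\nu\rho^{1/2}$.*

*Proof.* Put $\delta:=c_1/4$. With $y,\lambda$ from (3.1), $(x,y,\lambda,\varepsilon)$ is an approximate KKT tuple. Lemma 4.4 gives

$$t^2\le(M_0+a^2)T/\rho,\qquad1+\|\lambda\|\le(1+M_0)T^{1/2}.$$

In (a), Theorem 5.5(a) therefore yields (5.6) for large $\rho$. In (b), we have $T\ge1$ and $t\le t_0$ for large $\rho$, and

$$(1+\|\lambda\|)t\le(1+M_0)(M_0+a^2)^{1/2}\nu.$$

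Thus Theorem 5.5(b) yields (5.6) if $\nu$ is fixed small enough.

In both cases, $\ell\le2\delta t^2+\varepsilon^2/\delta$ by Young's inequality. On the other hand, $\lambda=w+\rho u$ and (4.1) give $\ell\ge c_1E-\beta\|u\|+\rho\|u\|^2$. Since $t^2=E+\varepsilon^2$, we arrive at

$$\frac{c_1}2E\le\beta\|u\|-\rho\|u\|^2+\frac5{c_1}\varepsilon^2.$$

This implies (6.1), because $\beta\|u\|-\rho\|u\|^2\le\beta^2/(4\rho)$ and $\varepsilon^2\le a^2/\rho$. □

Since $M$ does not depend on $T$, we can choose $T$ large enough to absorb an increase of the penalty parameter. This leads to the main result.

**Theorem 6.2** (Convergence with warm starts). *Let PQG (for instance, SOSC) and Assumption 5.3 hold in $\bar x$. Fix $B$, $\gamma$, $\tau$, $a>0$, $\Delta\in(0,r/2]$, and $T\ge1$, and let $M$ be as in Lemma 6.1. Then there is $\bar\rho$ such that the following holds whenever $\rho_0\ge\bar\rho$ and $x^0\in S_{\rho_0}(w^0,T)$, for any choice of the subsequent $w^k\in B$.*

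(a) *In every iteration of Algorithm 3.1, a point $x^{k+1}$ as required by Assumption 3.2 exists.*

(b) *Every run satisfying Assumption 3.2 converges strongly to $\bar x$. For all $k\ge0$,*

$$\|x^{k+1}-\bar x\|^2+|f(x^{k+1})-\bar f|+V_{k+1}\le M\min\{1/\rho_k,\ V_{k+1}+\varepsilon_k^2\}.\tag{6.2}$$

(c) *In every such run, $\|\lambda^{k}\|\le b+M$ for all $k\ge1$, and each weak limit point of $\{\lambda^k\}$ is a multiplier in $\bar x$.*

*Proof.* Put $M':=(1+b)M+M^2/2$. Enlarging $T$ only weakens the hypothesis on $x^0$, so we may assume $T\ge M'\gamma^2$. Take $\bar\rho$ from Lemma 6.1(a), and enlarge it so that $M_0T/\bar\rho\le\Delta^2/4$. By Lemma 4.4,

$$S_k:=S_{\rho_k}(w^k,T)\subseteq B_{\Delta/2}(\bar x).\tag{6.3}$$

We show by induction that $x^k\in S_k$. This is assumed for $k=0$. Let it hold for some $k$.

Proposition 2.2, started in $x^k$, gives a point of $S_k$. By (6.3), this point is $\varepsilon_k$-stationary and lies within distance $\Delta$ of $x^k$. It is therefore an admissible choice of $x^{k+1}$.

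Now let $x^{k+1}$ be any admissible choice, with intermediate points $v^j$. If $v^{j-1}\in S_k$, then $\|v^j-\bar x\|\le3\Delta/2<r$, and the descent condition gives $v^j\in S_k$. Hence $x^{k+1}\in S_k$, and Lemma 6.1 yields (6.2).

Let $\Gamma:=\rho_{k+1}/\rho_k\ge1$. From (3.2), (6.2), and $d_K(G(x^{k+1}))\le V_{k+1}$, we obtain

$$\rho_{k+1}\big(\mathcal L_{\rho_{k+1}}(x^{k+1},w^{k+1})-\bar f\big)\le(1+b)M\Gamma+\tfrac12M^2\Gamma^2\le M'\Gamma^2.\tag{6.4}$$

The right-hand side is at most $T$, so $x^{k+1}\in S_{k+1}$. This completes the induction and proves (a) and (6.2).

If $\{\rho_k\}$ is unbounded, it tends to infinity. If it is bounded, then $V_{k+1}\le\tau V_k$ for large $k$, so $V_k\to0$. In both cases the right-hand side of (6.2) tends to zero, which proves (b).

Finally, $\|\lambda^{k+1}\|\le b+\rho_kV_{k+1}\le b+M$. The sizes of the tuples $(x^{k+1},y^{k+1},\lambda^{k+1},\varepsilon_k)$ tend to zero, so weak limit points of $\{\lambda^k\}$ are multipliers by (5.3). □

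If $L$ is a Lipschitz constant of $f$ and $G$ on $B_r(\bar x)$, then (3.2) gives

$$\mathcal L_\rho(x,w)-\bar f\le(1+b)L\|x-\bar x\|+\tfrac12\rho L^2\|x-\bar x\|^2\qquad(x\in C_r,\ w\in B).\tag{6.5}$$

Hence, for any prescribed $N$ and all large $\rho_0$, the theorem covers every $x^0\in C$ with $\|x^0-\bar x\|\le N/\rho_0$ and every $w^0\in B$.

Some dependence of the neighborhood on $\rho_0$ is unavoidable. Consider Robinson's example [18], in which $x^2$ is minimized subject to $x^6\sin(1/x)=0$. SOSC holds in $0$ and also in each point $1/(n\pi)$. By Theorem 6.2, each of these points is the limit of admissible runs when $\rho_0$ is large.

More smoothness permits a larger starting region and a faster penalty update.

**Theorem 6.3** (Superlinear penalty growth). *Let PQG hold, let (P) be polyhedral with closed range, and let $f'',G''$ be Lipschitz near $\bar x$. Fix $B,\gamma,\tau,a,\Delta$ as above. Then there are $\mu,\bar\rho>0$ such that assertions (a)–(c) of Theorem 6.2 hold whenever $\rho_0\ge\bar\rho$, $x^0\in C$, and $\|x^0-\bar x\|\le\mu\rho_0^{-3/4}$, even if each increase in Step 3 is replaced by an arbitrary choice*

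$$\rho_{k+1}\in[\gamma\rho_k,\ \mu\rho_k^{4/3}].$$

*Proof.* Take $\nu$ from Lemma 6.1(b). Choose $\mu\le(\nu/M')^{2/3}$ with $(1+b)L\mu+L^2\mu^2/2\le\nu$. Enlarge $\bar\rho\ge1$ so that

$$\nu\bar\rho^{1/2}\ge1,\qquad\mu\bar\rho^{1/3}\ge\gamma,\qquad\mu\bar\rho^{-3/4}\le r,\qquad M_0\nu\bar\rho^{-1/2}\le\Delta^2/4.$$

We repeat the preceding proof with $S_k:=S_{\rho_k}(w^k,\nu\rho_k^{1/2})$ and Lemma 6.1(b). Inclusion (6.3) still holds, and $x^0\in S_0$ by (6.5). In every iteration we have $\rho_{k+1}\le\mu\rho_k^{4/3}$. This implies $M'\Gamma^2\le\nu\rho_{k+1}^{1/2}$, so (6.4) again gives $x^{k+1}\in S_{k+1}$. □

## 7 Sharpness of the Results

We first show that Theorem 6.2 is false under SOSC alone. In two general settings, every failure of the scaling condition with $g=0$ produces a counterexample.

**Theorem 7.1** (Necessity of scaling). *Let $C$, $K$, $\bar x\in C$, $\bar y\in K$, and a bounded linear operator $A:X\to H$ be given. Suppose that either*

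(i) *$X,H$ are finite-dimensional and the scaling condition fails for these data with $g=0$, or*

(ii) *$X$ is a Hilbert space, $C=X$, $K=\{0\}$, and the range of $A$ is not closed.*

*Then there are $C^2$ mappings $f,G$ with $f'(\bar x)=0$, $G(\bar x)=\bar y$, and $G'(\bar x)=A$ such that SOSC holds in $(\bar x,0)$, and (P) has KKT points $(x_n,\lambda_n)$ with $x_n\ne\bar x$, $x_n\to\bar x$, and $\{\lambda_n\}$ bounded.*

*If $B$ contains all $\lambda_n$, then for every $\rho_0$ there are runs satisfying Assumption 3.2 that start arbitrarily close to $\bar x$ and do not converge to $\bar x$.*

*Proof.* The last assertion follows from the first by taking the constant run $(x^k,w^k)\equiv(x_n,\lambda_n)$. In both constructions, $h:=x-\bar x$.

(i) We may assume that $X$ is Euclidean. Since $g=0$, we have $D_t=D_t^0\times[0,\infty)$ with $D_t^0\subseteq X\times H$, and we drop the last coordinate. There are $\theta\in(0,1)$, $t_n\to0$, and bounded $p_n\in D^0_{t_n}$ with $\operatorname{dist}(\theta\circ p_n,D^0_{t_n})\ge\alpha_0>0$.

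*Step 1: suitable normal vectors.* Let $J(d,z):=(d,2z)$, $s_*:=\log(1/\theta)$, and $\alpha:=\alpha_0/s_*$. For fixed $n$, put $p(s):=e^{-sJ}p_n$ and $\psi(s):=\operatorname{dist}(p(s),D^0_{t_n})$ on $[0,s_*]$. Then $\psi(0)=0$, $\psi(s_*)\ge\alpha_0$, and $\psi$ is differentiable where it is positive. The mean value theorem, applied after the last zero of $\psi$, gives $s$ with $\psi(s)>0$ and $\psi'(s)\ge\alpha$.

Let $\pi=(d_n,z_n)$ be the projection of $p(s)$ onto $D^0_{t_n}$. Then $\mathbf n=(\xi_n,\zeta_n):=(p(s)-\pi)/\psi(s)$ is a unit normal to $D^0_{t_n}$ in $\pi$. We have

$$\psi'(s)=-(\mathbf n,Jp(s))=-(\mathbf n,J\pi)-\psi(s)(\mathbf n,J\mathbf n)\le-(\mathbf n,J\pi),$$

and therefore

$$(\xi_n,d_n)+2(\zeta_n,z_n)\le-\alpha.\tag{7.1}$$

Since $0\in D^0_{t_n}$, we also have $\|\pi\|\le\|p_n\|$ and $(\xi_n,d_n)+(\zeta_n,z_n)\ge0$. With (7.1), this gives $m_n:=\|d_n\|\ge(\xi_n,d_n)\ge\alpha$.

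Replace $(t_n,d_n,z_n,\xi_n,\zeta_n)$ by $(m_nt_n,\,d_n/m_n,\,z_n/m_n^2,\,m_n\xi_n,\,m_n^2\zeta_n)$. By (5.1), this preserves normality, boundedness, and (7.1), and now $\|d_n\|=1$. Passing to a subsequence, we may assume that all four vector sequences converge and that $t_{n+1}\le t_n/4$.

Put $x_n:=\bar x+t_nd_n$, $y_n:=\bar y+t_nAd_n-t_n^2z_n$, and $\lambda_n:=-\zeta_n$. The map $(d,z)\mapsto(\bar x+t_nd,\ \bar y+t_nAd-t_n^2z)$ is an affine bijection of $D_{t_n}^0$ onto $C\times K$. Under this map, normality of $(\xi_n,\zeta_n)$ becomes

$$\lambda_n\in\mathcal N_K(y_n),\qquad t_n\xi_n-A^*\lambda_n\in\mathcal N_C(x_n).\tag{7.2}$$

*Step 2: the functions.* Let $v_n:=-\xi_n-2(\zeta_n,z_n)d_n$. By (7.1), $(v_n,d_n)\ge\alpha$. The symmetric matrices

$$W_n:=I-d_nd_n^T+\frac{v_nv_n^T}{(v_n,d_n)}$$

satisfy $W_nd_n=v_n$. They converge to a matrix $W$ of the same form, which is positive definite. Let $z:=\lim z_n$. Choose a smooth $\chi$ with compact support in $(1/2,2)$ and $\chi=1$ near $1$, and define

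$$\begin{aligned}f(x)&:=\tfrac12(h,Wh)+\tfrac12\sum_n\chi(\|h\|/t_n)\,(h,(W_n-W)h),\\ G(x)&:=\bar y+Ah-\|h\|^2z-\sum_n\chi(\|h\|/t_n)\,\|h\|^2(z_n-z).\end{aligned}$$

The summands have disjoint supports, and the $j$th derivative of the $n$th summand is $o(t_n^{2-j})$ for $j\le2$. Hence both sums are $C^2$ and vanish to second order in $\bar x$. In particular, $f''(\bar x)=W$, so SOSC holds in $(\bar x,0)$. Moreover, $G(x_n)=y_n$ and

$$-\mathcal L'(x_n,\lambda_n)=-t_nv_n-A^*\lambda_n-2t_n(\zeta_n,z_n)d_n=t_n\xi_n-A^*\lambda_n.$$

By (7.2), $(x_n,\lambda_n)$ is a KKT point.

(ii) Since the range of $A$ is not closed, the spectrum of $A^*A$ contains numbers $s_n$ with $0<s_{n+1}\le s_n/2$. The spectral subspaces $X_n$ of the intervals $[0.9s_n,1.1s_n]$ are nonzero and mutually orthogonal. Choose unit vectors $d_n\in X_n$, and put

$$t_n:=\|Ad_n\|,\qquad z_n:=Ad_n/t_n,\qquad q_n:=A^*Ad_n/t_n^2-d_n.$$

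Then $t_n^2\in[0.9s_n,1.1s_n]$, $q_n\in X_n$, $(q_n,d_n)=0$, and $\|q_n\|\le2/9$. Define the continuous quadratic mappings

$$f(x):=\tfrac12\|h\|^2-\sum_n(h,d_n)(h,q_n),\qquad G(x):=Ah-\sum_n(h,d_n)^2z_n.$$

By orthogonality of the $X_n$, we have $f(x)\ge\|h\|^2/4$, so SOSC holds in $(\bar x,0)$. In $x_n:=\bar x+t_nd_n$ we find

$$G(x_n)=0,\qquad f'(x_n)=t_n(d_n-q_n),\qquad G'(x_n)^*z_n=t_n(q_n-d_n).$$

Thus $(x_n,z_n)$ is a KKT point, and $\|z_n\|=1$. □

Combining Theorems 6.2 and 7.1 gives two characterizations. For equality constraints in Hilbert spaces, with $C=X$, the convergence theorem holds for all SOSC problems with $G'(\bar x)=A$ if and only if $A$ has closed range. In finite dimensions, it holds for all SOSC problems with given $C,K,\bar x,\bar y,A$ and $g=0$ if and only if the scaling condition holds.

The restriction $g=0$ costs one inequality constraint, since $D_t$ for $(A,g,K)$ equals $D_t^0$ for the operator $(A,g)$ and the set $K\times(-\infty,0]$.

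Case (i) does occur. Let $C$ be the closed convex hull of the points $(2^{-n},4^{-n})$, $n\ge0$, and let $\bar x=0$, $Ax=x_2$, $K=\{0\}$. For $t=2^{-n}$, the set $D_t^0$ contains $p=((1,t),1)$ and lies in the half-space $z\ge(3d_1-1)/2$. The point $\frac34\circ p$ violates this inequality by $1/16$.

Next, the rate cannot be improved, even under SOSC.

**Example 7.2.** Minimize $-x^2$ subject to $x^2=0$. SOSC holds with $\bar\lambda=2$. For $B=[-\frac12,\frac12]$ and $w^k=\frac12$, the point $x^{k+1}=(2\rho_k)^{-1/2}$ is a global minimizer of the subproblem. It gives $\lambda^{k+1}=1$, so the usual choice $w^{k+1}=P_B(\lambda^{k+1})$ is again $\frac12$. Here $|x^{k+1}|^2=V_{k+1}=1/(2\rho_k)$ and $\rho_k\to\infty$.

Our last result concerns the speed of the penalty update.

**Theorem 7.3** (Limits of penalty growth). *Let $\Gamma(\rho)\to\infty$ and $\Gamma(\rho)/\rho\to0$ as $\rho\to\infty$. Then there is a $C^2$ problem in $\mathbb R^2$ with two equality constraints, satisfying SOSC in $\bar x$, with the following property.*

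*Let $B=\{0\}$ and $\Delta>0$, and let the first increase in Step 3 be by the factor $\Gamma(\rho_k)$. For arbitrarily large $\rho_0$, some run starts in $x^0=\bar x$, satisfies Assumption 3.2, computes a local minimizer of every subproblem, and does not converge to $\bar x$.*

*If $\liminf_{\rho\to\infty}\Gamma(\rho)\rho^{-1/3}>0$, the problem has Lipschitz second derivatives.*

*Proof.* Choose $\varrho_n\to\infty$ such that $\Gamma_n:=\Gamma(\varrho_n)\ge4$ and the numbers $s_n:=\frac12(\Gamma_n/\varrho_n)^{1/2}$ satisfy $s_{n+1}\le s_n/4$. Let $\chi$ be smooth, with compact support in $(1/4,1)$ and $\chi(1/2)=1$. Put

$$\psi(s):=\sum_n\frac{4s_n^2}{\Gamma_n}\chi(s/s_n),\qquad f(x):=x_1+x_2^2,\qquad G(x):=(x_1,\psi(x_2)),$$

with $C=\mathbb R^2$ and $K=\{0\}$. The summands have disjoint supports, and their $j$th derivatives are $O(s_n^{2-j}/\Gamma_n)$. Hence $\psi$ is $C^2$ and vanishes to second order in $0$. The third derivatives are $O((\varrho_n/\Gamma_n^3)^{1/2})$, which proves the last assertion. SOSC holds in $\bar x=0$ with $\bar\lambda=(-1,0)$.

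We have

$$\mathcal L_\rho(x,0)=x_1+\tfrac\rho2x_1^2+m_\rho(x_2),\qquad m_\rho(s):=s^2+\tfrac\rho2\psi(s)^2.$$

For $\rho\ge\Gamma_n\varrho_n$,

$$m_\rho(s_n/2)\ge2s_n^2,\qquad m_\rho(s_n)=s_n^2,\qquad m_\rho(2s_n)\ge4s_n^2.$$

So $m_\rho$ attains its minimum over $I_n:=[s_n/2,2s_n]$ in an interior point $s(\rho)$, and this minimum is at most $s_n^2$.

Start with $\rho_0=\varrho_n$ and $x^0=0$. Then $\rho_1=\rho_0$, and we take the global minimizers $x^1=x^2=(-1/\varrho_n,0)$. Since $V_2=V_1>0$, Step 3 gives $\rho_2=\Gamma_n\varrho_n$. Consequently,

$$\mathcal L_{\rho_2}(x^2,0)=(\Gamma_n/2-1)/\varrho_n\ge s_n^2.$$

For $k\ge2$, take $x^{k+1}:=(-1/\rho_k,s(\rho_k))$. This point minimizes $\mathcal L_{\rho_k}(\cdot,0)$ over $\mathbb R\times I_n$ and is a local minimizer on $\mathbb R^2$. Its value is at most $\mathcal L_{\rho_k}(x^k,0)$. For $k=2$ this follows from the last display, and for $k\ge3$ from $x^k\in\mathbb R\times I_n$. For large $n$, all steps are shorter than $\Delta$. Thus Assumption 3.2 holds, but $x_2^k\ge s_n/2$ for all $k\ge3$. □

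Hence, for the inner solvers allowed by Assumption 3.2, the exponent $4/3$ in Theorem 6.3 cannot be raised, and $\mu$ must depend on the problem. Moreover, no bound $\Gamma(\rho_k)\to\infty$ on the ratio $\rho_{k+1}/\rho_k$ suffices for all $C^2$ problems.

## 8 Applications

### 8.1 Finite-Dimensional Conic and Complementarity Constraints

Polyhedra, second-order cones, semidefinite cones, and their products are semialgebraic. For such sets $C$ and $K$, Proposition 5.2(a) applies. Theorem 6.2 then needs no hypothesis on the problem beyond PQG, which is weaker than the hypothesis of [7, Thm. 7.2].

Programs with complementarity constraints, written as nonlinear programs, are included. If their second derivatives are Lipschitz, Theorem 6.3 applies as well.

### 8.2 Semilinear Control with Degenerate State Constraints

Let $\Omega\subseteq\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $X=L^2(\Omega)$ and $C=\{x:x_a\le x\le x_b\}$ with $x_a,x_b\in L^\infty(\Omega)$. Denote by $\mathcal S(x)\in H_0^1(\Omega)\cap C(\overline\Omega)$ the solution $s$ of $-\nabla^2s+s^3=x$. Consider

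$$f(x)=\tfrac12\|\mathcal S(x)-s_d\|_{L^2}^2+\tfrac\alpha2\|x\|_{L^2}^2,\qquad G(x)=\big(\phi_i(\mathcal S(x))\big)_{i=1}^m.$$

Here $\alpha>0$, $s_d\in L^2(\Omega)$, the $\phi_i$ belong to $C(\overline\Omega)^*$, and $K\subseteq\mathbb R^m$ is a convex polyhedron. We verify Assumption 5.3(B).

The map $\mathcal S$ is $C^2$; see [20, Ch. 4]. With $\bar s:=\mathcal S(\bar x)$ and $R:=(-\nabla^2+3\bar s^2)^{-1}$, its derivatives are $\mathcal S'(\bar x)=R$ and $\mathcal S''(\bar x)(d,d)=-R(6\bar s(Rd)^2)$. The operator $R$ is compact from $L^2$ to $L^4$ and bounded from $L^2$ to $C(\overline\Omega)$. This gives the continuity properties in (B).

Condition (B1) is an instance of higher-order polyhedricity [21], and we include a short proof. Let $d\in\mathcal C$. The sets $\Omega_j:=\{x_a\le\bar x+d/j\le x_b\}$ increase to $\Omega$ up to a null set. For $\varphi\in L^\infty(\Omega)$, put $\Psi\varphi:=(g(\varphi d),A(\varphi d))\in\mathbb R^{1+m}$. The subspaces $\Psi(L^\infty(\Omega_j))$ increase, so they are constant for $j\ge j_0$.

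Since $\Psi1_{\Omega_j}\to\Psi1$, there are $\varphi_j\to0$ in $L^\infty(\Omega_{j_0})$ with $\Psi(1_{\Omega_j}+\varphi_j)=\Psi1$. The directions $v_j:=(1_{\Omega_j}+\varphi_j)d$ converge to $d$. For large $j$ they satisfy

$$\bar x+v_j/(2j)\in C,\qquad gv_j=gd\le0,\qquad Av_j=Ad\in\mathcal T_K(\bar y)=\mathcal R_K(\bar y).$$

Thus (B1) holds. Theorem 6.2 therefore applies under PQG, without a Slater or independence condition.

### 8.3 Complementarity Constraints in $L^2$

The obstruction of Theorem 7.1 is present in the example of [7, Sec. 8.2]. There one minimizes $\frac12\|x_1-1\|^2+\frac12\|x_2-2\|^2$ subject to $x_1,x_2\ge0$ and $(x_1,x_2)=0$ in $L^2(\Omega)$, and SOSC holds in the solution $(0,2)$.

For each measurable $U\subseteq\Omega$, the pair $(1_U,\,2\cdot1_{\Omega\setminus U})$ satisfies the KKT conditions with multiplier $(3\cdot1_{\Omega\setminus U},0,2)$, in the sign convention of that example. These points tend to the solution as $|U|\to0$, and their multipliers are bounded. So Theorem 4.5 applies to this problem, while the conclusion of Theorem 6.2 fails once $B$ contains these multipliers.

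## 9 Final Remarks

Under PQG and Assumption 5.3, warm-started descent to approximate stationarity gives the strong local convergence that [7] obtains from global minimization on a ball. It also gives a sharp error bound and bounded multipliers.

We do not claim a linear rate or bounded penalty parameters. Example 7.2 shows that the latter can fail under our hypotheses. We leave open the extension to multipliers outside $H$, which arise for pointwise state constraints, and the exact structural condition for general convex sets in infinite dimensions.
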